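# Four Quantifier Blocks in the Logic of GK: Constant-Depth Translations and Bounded-Arity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The pure logic of GK, default logic, autoepistemic logic and disjunctive logic programming are all $\Sigma^P_2$-complete. Ji and Strass translated the first into the last by copying the vocabulary for every modal atom. We show that these languages come apart once variables are counted.

Consider theories with $n$ atoms, $n$ modal atoms whose arguments are clauses or conjunctions of literals, and any set of clauses as facts. Consider translations into quantified Boolean formulas that are computed by circuits of constant depth and polynomial size. For GK, $O(n)$ variables suffice if the quantifier prefix contains $\exists\forall\exists\forall$, and $n^2/(\log n)^{O(1)}$ are necessary for every other prefix. For default and autoepistemic logics the threshold is $\exists\forall\exists$, where $O(n\log n)$ variables suffice. With $O(n^2)$ variables, $\exists\forall$ is always enough.

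For function-free queries over ordered finite databases, with input relations of any arity, the translation need not be restricted. At each arity $k\ge1$ of the defined predicates and modal atoms, disjunctive programs are strictly weaker than default and autoepistemic logics, which are strictly weaker than GK. Closing either gap takes arity exactly $2k$. No complexity-theoretic assumption is used.

## 1 Introduction

Lin and Shoham [1992] built the logic of GK from two modalities, $\mathbf K$ for what an agent knows and $\mathbf A$ for what it assumes. A state of belief is acceptable when the knowledge is as small as the assumptions permit and agrees with them. Default logic [Reiter 1980], autoepistemic logic [Moore 1985] and disjunctive logic programs all embed into it. Ji and Strass [2014] closed the circle with a polynomial translation from pure GK back into disjunctive programs.

Their translation is expensive in one place. To certify that a formula is not known, it exhibits a *witness*, a model of the agent's knowledge in which the formula is false. Different formulas may need different witnesses: an agent that knows neither $p$ nor $\neg p$ needs two. So $n$ modal atoms over $n$ atoms lead to about $n^2$ new atoms. This happens once for the candidate model and once more inside the minimality check.

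One might hope to avoid this cost by a better encoding, by a target with more quantifier alternations, or by a target with built-in consistency tests, such as default logic. We determine which of these help. The table gives the number of variables in a translation into quantified Boolean formulas (QBFs), up to polylogarithmic factors. An entry $n$ is an upper bound, and an entry $n^2$ is both an upper and a lower bound.

| Source language | $\exists\forall$, $\forall\exists\forall$ | $\exists\forall\exists$, $\forall\exists\forall\exists$ | $\exists\forall\exists\forall$ and longer |
|---|---|---|---|
| disjunctive programs | $n$ | $n$ | $n$ |
| default and autoepistemic logics | $n^2$ | $n$ | $n$ |
| pure GK | $n^2$ | $n^2$ | $n$ |

In this sense, languages that are all complete for the second level of the polynomial hierarchy sit at levels two, three and four. We also show that translating GK into default or autoepistemic logic takes nearly $n^2$ atoms.

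These lower bounds concern *local* translations, those computed by circuits of constant depth and polynomial size. Such translations may be non-modular, may use new variables, and need only preserve the existence of a model. The bounds count variables, not total length. For database queries locality comes for free, and we obtain a strict hierarchy of expressive power at every arity.

Section 2 fixes the languages and the notion of translation. Section 3 develops the classification. Section 4 draws the consequences for other targets and for queries, and discusses related work. Section 5 concludes. Proofs are in the appendix.

## 2 Preliminaries

We identify an interpretation with a complete set of literals and write $\mathit{Th}$ for deductive closure. We write $[m]$ for $\{1,\dots,m\}$. Logarithms are binary.

### Logic Programming

A *disjunctive program* is a finite set of rules
$$p_1;\dots;p_i\leftarrow p_{i+1},\dots,p_j,\ \mathit{not}\,p_{j+1},\dots,\mathit{not}\,p_l .$$
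Its *reduct* by a set $S$ of atoms drops each rule containing $\mathit{not}\,p$ with $p\in S$, and deletes the remaining negated atoms. $S$ is an *answer set* if it is a minimal model of the reduct. A program is *coherent* if it has an answer set.

### The Logic of GK

A *pure* GK formula is a Boolean combination of *modal atoms* $\mathbf K\phi$ and $\mathbf A\phi$, where the *argument* $\phi$ is propositional. Its truth in a Kripke interpretation depends only on the sets of known and of assumed propositional formulas. Every pair of deductively closed sets arises in this way.

We therefore work with such pairs. The pair $(E',E)$ satisfies $\mathbf K\phi$ iff $\phi\in E'$, and $\mathbf A\phi$ iff $\phi\in E$. We call $E$ a *GK model* of $T$ if $(E,E)\models T$ and there is no $E'\subsetneq E$ with $(E',E)\models T$. A theory is *coherent* if it has a consistent GK model.

Our theories have the form $T=\{\mathbf KW\}\cup T_0$. Here $W$ is a CNF of any length, the *facts*, and $T_0$ is a finite set of clauses over modal atoms. We call $T$ an *$n$-theory* if it has at most $n$ atoms, $T_0$ has at most $n$ modal atoms, and each argument in $T_0$ is a clause or a conjunction of literals.

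### Default and Autoepistemic Logics

We identify these logics with their embeddings into GK [Lin and Shoham 1992; Ji and Strass 2014]. A default $\phi:\psi_1,\dots,\psi_l/\chi$ becomes
$$\mathbf K\phi\land\neg\mathbf A\neg\psi_1\land\dots\land\neg\mathbf A\neg\psi_l\supset\mathbf K\chi .$$
An autoepistemic formula in normal form, $\neg L\phi\lor L\psi_1\lor\dots\lor L\psi_l\lor\chi$, becomes
$$\mathbf A\phi\land\neg\mathbf A\psi_1\land\dots\land\neg\mathbf A\psi_l\supset\mathbf K\chi .$$
Consistent GK models then correspond to consistent extensions and expansions, respectively. Both kinds of theory are *definite*: each clause of $T_0$ has exactly one positive $\mathbf K$-atom, its *conclusion*.

For a set $P$ of atoms, $\mathit{Choice}(P)$ consists of $\neg\mathbf A\neg p\supset\mathbf Kp$ and $\neg\mathbf Ap\supset\mathbf K\neg p$ for all $p\in P$. It belongs to both logics. For consistent $E$, the pair $(E,E)$ satisfies it iff $E$ contains an interpretation $I$ of $P$. In that case $(E',E)$ satisfies it iff $I\subseteq E'$.

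### Translations and Queries

A *$\pi$-QBF* is a closed prenex formula whose quantifier blocks follow the alternating word $\pi$. Blocks may be empty. The matrix is an AND/OR formula over literals, with unbounded fan-in and with depth bounded by a constant that may depend on the translation. A QBF is coherent if it is true.

We write theories, programs and QBFs as 0/1 incidence tables, which record, for instance, which literal occurs in which clause. A *translation* maps coherent inputs to coherent outputs and incoherent inputs to incoherent outputs. It is *local* if, for each choice of table dimensions, it is computed by an AND/OR/NOT circuit of unbounded fan-in, constant depth and polynomial size. The circuits need not be uniform. Copying formulas and renaming atoms are local operations. We count only the variables that occur in the output.

For queries we follow the approach of Cadoli, Eiter, and Gottlob [1997]. A *database* interprets the *extensional* predicates on a finite domain with built-in successor, minimum and maximum. A *GK query* consists of finitely many function-free clauses $W$ and finitely many schemata. Each schema is a clause over extensional atoms and modal atoms with quantifier-free, function-free arguments. The query *holds* in a database if grounding it and evaluating the extensional atoms gives a coherent theory.

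A query has *arity $k$* if all non-extensional predicates have arity at most $k$ and each modal atom has at most $k$ variables. The arity of extensional predicates and the number of variables per clause are unrestricted. We write $\mathrm{GK}_k$, $\mathrm{DL}_k$ and $\mathrm{AEL}_k$ for the properties of databases expressed by GK, default and autoepistemic queries of arity $k$. The class $\mathrm{DLP}_k$ is defined likewise from function-free disjunctive programs.

## 3 Main Result: From Pure GK to Quantifier Prefixes

We begin with the upper bounds, since they show where the quantifiers come from. List the arguments of the $\mathbf K$-atoms of $T_0$ as $\phi_i$ and those of the $\mathbf A$-atoms as $\psi_j$. Repeated or unused entries are harmless. Index sets $G$ and $H$ specify which $\mathbf K$-atoms and which $\mathbf A$-atoms are true.

Put $W_G=W\land\bigwedge_{i\in G}\phi_i$. We call $G$ *closed* if $W_G\land\neg\phi_i$ is satisfiable for every $i\notin G$. The following is, in substance, the characterization of Ji and Strass.

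**Proposition 1.** *$T$ is coherent iff there are $G$ and $H$ such that*

1. *$(G,H)$ satisfies $T_0$, $G$ is closed, $W_G$ is satisfiable, and so is $W_G\land\neg\psi_j$ for each $j\notin H$;*
2. *$W_G\models\psi_j$ for each $j\in H$;*
3. *there is no closed $G'\subsetneq G$ such that $(G',H)$ satisfies $T_0$.*

Read directly, this has four blocks. There is a candidate $G$ such that, for each competitor $G'$, there is an index $i\notin G'$ such that all models of $W_{G'}$ satisfy $\phi_i$. The third block has only $\log n$ bits, and copying the witnesses removes it. For definite theories the competitor can be avoided altogether, by the usual ordering of generating defaults.

**Proposition 2.** *Let $T$ be definite and let $G,H$ satisfy condition 1. Then condition 3 holds iff $G$ can be linearly ordered so that, for each $i\in G$, one of the following holds:*

- *$\mathbf K\phi_i$ is the conclusion of a clause whose $\mathbf A$-premises hold under $H$ and whose $\mathbf K$-premises precede $i$;*
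- *$\phi_i$ follows from $W$ and the formulas that precede it.*

For the lower bounds we use two problems. An instance consists of CNFs $\Phi_1,\dots,\Phi_n$ over disjoint sets $P_1,P_2,P_3$ of $n$ atoms each. With $I_h$ ranging over the interpretations of $P_h$, define
$$\mathrm{SIM}:\quad \exists I_2\,\forall i\,\exists I_3\ \ \Phi_i(I_2,I_3),$$
$$\mathrm{NSIM}:\quad \exists I_1\,\neg\,\exists I_2\,\forall i\,\exists I_3\ \ \Phi_i(I_1,I_2,I_3).$$
Instances of SIM, for *simultaneous satisfiability*, do not use $P_1$.

Take new atoms $q_i$, and let $W$ consist of $q_i\supset C$ for all $i$ and all clauses $C$ of $\Phi_i$. We obtain a default theory and an autoepistemic theory:
$$T_{dl}=\{\mathbf KW\}\cup\mathit{Choice}(P_2)\cup\{\mathbf K\neg q_i\supset\mathbf K\bot\mid i\in[n]\},$$
$$T_{ae}=\{\mathbf KW\}\cup\mathit{Choice}(P_2)\cup\{\mathbf A\neg q_i\supset\mathbf K\bot\mid i\in[n]\}.$$

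Next take new atoms $g$ and $p^+,p^-$ for $p\in P_2$. Obtain $W'$ from $W$ by replacing each literal $p$ by $\neg p^-$ and each literal $\neg p$ by $\neg p^+$, for $p\in P_2$, and adding all clauses $g\supset p^+$, $g\supset p^-$ and $g\supset\neg q_i$. The theory $T_{gk}$ consists of $\mathbf KW'$, $\mathit{Choice}(P_1)$ and
$$\mathbf Kp^+\lor\mathbf Kp^-\quad(p\in P_2),\qquad \mathbf K\neg q_i\supset\mathbf Kg\quad(i\in[n]),\qquad \neg\mathbf Ag\supset\mathbf K\bot .$$
All three are $10n$-theories.

**Proposition 3.** *Each of $T_{dl}$ and $T_{ae}$ is coherent iff SIM holds. $T_{gk}$ is coherent iff NSIM holds.*

**Example 1.** Let $p\in P_2$ and $v\in P_3$, with $\Phi_1=v\land(\neg v\lor p)$ and $\Phi_2=\neg v$, and ignore the unused atoms. If $p$ is true, each formula is satisfiable, although their conjunction is not. The only consistent GK model of $T_{dl}$ is $\mathit{Th}(W\cup\{p\})$.

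In $T_{gk}$, the candidate $\mathit{Th}(W'\cup\{g\})$ is defeated by $\mathit{Th}(W'\cup\{p^+\})$. Verifying this takes two witnesses, one with $v$ true and one with $v$ false.

We now construct instances in which many long witnesses are needed, and in which a small part of them proves nothing. The parameters are integers $t$ and $s$, a power of two $B\ge2$, and an even $D\ge4$. Put
$$\kappa=B^{D/2},\qquad Q=[B]^D,\qquad m=3s\log B,\qquad r=\left\lfloor \frac{s^2}{200D^2m}\right\rfloor .$$
We assume $\kappa\ge t^8$ and $r^2\le t$. The notation $o(1)$ refers to $r\to\infty$.

A *word* is an element of $[B]^s$. Given tuples of positions $N(1),\dots,N(m)\in[s]^D$, let $a[i]\in Q$ list the digits of the word $a$ at the positions $N(i)$.

**Proposition 4.** *The tuples $N(i)$ can be chosen so that, for every $J\subseteq[m]$ with $|J|\le r$ and all $c_i\in Q$, a uniformly random word $a$ satisfies*
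$$\Pr\big[a[i]=c_i\text{ for all }i\in J\big]\le\kappa^{-|J|}.$$

Fix such tuples. A *table* has one bit for each *cell* in $[m]\times Q$. The cells $(i,a[i])$ are said to lie *on* the word $a$. Let $\mathrm{Hit}$ of a table be 1 iff all cells on some word are 1.

Let $\mathrm{Hit}_2$ be $\mathrm{Hit}$ composed with itself. Its input has a table for each $\tau\in[m]\times Q$. Its value is 1 iff, for some word $a$, each of the $m$ tables $(i,a[i])$ satisfies $\mathrm{Hit}$.

Draw the following uniformly and independently: a word $a$; for each table $\tau$, a word $b_\tau$ and an *activation bit*; and for each cell of each table, a *noise bit*. A table is *active* if its activation bit is 1. The tables $(i,a[i])$ are *selected*. We define two inputs.

- In $x$, a cell of $\tau$ is 1 iff its noise bit is 1, or $\tau$ is active and the cell lies on $b_\tau$.
- The input $x^+$ arises from $x$ by activating all selected tables.

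**Proposition 5.** *Always $\mathrm{Hit}_2(x^+)=1$, whereas $\mathrm{Hit}_2(x)=0$ with probability $1-o(1)$.*

*Let $C=\bigvee_y\bigwedge_zC_{y,z}$, with at most $2^t$ values of $y$ and at most $2^{r^2}$ values of $z$. Suppose that each $C_{y,z}$ is a DNF with at most $2^{5t+1}$ terms, each of at most $4t+1$ literals. Then*
$$\Pr\big[C(x)=1\text{ and }C(x^+)=0\big]=o(1).$$

This proposition is the core of the paper. Its proof has two steps.

- The least $y$ that works for $x$ survives every small partial planting. Such a planting activates up to $r$ selected tables and sets up to $r$ cells in each of the others. This is hidden by the activations and the noise that $x$ already has.
- Suppose that a DNF accepts all these partial plantings and rejects $x^+$. Its terms then point, one after another, to $r^2$ cells on words that are independent of $x$. This is too unlikely, even with $2^{r^2}$ DNFs to choose from.

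A *$\pi$-representation* of a Boolean function $f$ is an identity
$$f(x)=\mathsf Q_1y_1\cdots\mathsf Q_ly_l\ M_{y_1,\dots,y_l}(x).$$
Here $\pi=\mathsf Q_1\cdots\mathsf Q_l$, the blocks $y_h$ are bit strings, and the $M_{y_1,\dots,y_l}$ are AND/OR formulas. We call the last block but one *critical*.

**Proposition 6.** *Fix an integer $\gamma\ge2$. Consider $\forall\exists\forall$-representations of SIM and $\forall\exists\forall\exists$-representations of NSIM in which each block has at most $n^\gamma$ bits and the formulas $M$ have constant depth and polynomial size. For all sufficiently large $n$:*

*(a) The critical block has at least $n^2/(\log n)^{O(1)}$ bits. This holds already for instances whose size is bounded by a polynomial in $n$ that depends only on $\gamma$.*

*(b) For fixed $0<\varepsilon<1/2$, the critical block has at least $n^{2-3\varepsilon}$ bits, already for instances whose clause length is bounded by a constant that depends only on $\gamma$ and $\varepsilon$.*

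The classification follows from these propositions.

**Theorem 1.** *Let $\pi$ be a prefix that contains $\exists\forall$.*

1. *If $\pi$ contains $\exists\forall\exists\forall$, then $n$-theories have a local translation into $\pi$-QBFs with $O(n)$ variables. Otherwise they have one with $O(n^2)$ variables, and every local translation uses at least $n^2/(\log n)^{O(1)}$ variables on some $n$-theory, for all large $n$.*
2. *For default $n$-theories, and for autoepistemic $n$-theories, the same holds with $\exists\forall\exists$ in place of $\exists\forall\exists\forall$ and $O(n\log n)$ in place of $O(n)$.*

The exponent of the logarithm depends on the translation.

**Computational complexity.** Locality cannot be replaced by polynomial time without proving $\mathsf P\ne\mathsf{NP}$. If these classes coincide, a translation can decide coherence and output a constant. The facts $W$ in our hard theories have length polynomial in $n$ but greater than $n^2$. Theorem 1 thus bounds the dimension of the solver's search space. It gives no superlinear bound in the length of the input.

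## 4 Consequences for Implementation

Proposition 6 forces one particular block to be long, even when the others have $n^\gamma$ bits. This lets us treat targets that have witnesses built in. By Proposition 2, a definite theory is verified by a long guess followed by a universal choice of a single interpretation.

**Theorem 2.** *There are local translations of $n$-theories into disjunctive programs, into default theories and into autoepistemic theories, each with $O(n^2)$ atoms and modal atoms. Conversely, for all large $n$, each of the following uses at least $n^2/(\log n)^{O(1)}$ atoms on some input:*

1. *every local translation of $n$-theories into definite $n^\gamma$-theories, for any fixed $\gamma$;*
2. *every local translation of default, or of autoepistemic, $n$-theories into disjunctive programs.*

In particular, the quadratic number of witness atoms used by Ji and Strass is optimal among local translations, up to a polylogarithmic factor.

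**Applications.** Encodings for answer set solvers are usually non-ground programs, and their arity governs the number of ground atoms. Default logic and disjunctive Datalog express the same Boolean queries when arity is unrestricted [Cadoli, Eiter, and Gottlob 1997; Eiter, Gottlob, and Mannila 1997]. Since grounding a fixed query is a local operation, we can determine the exact price in arity.

**Theorem 3.** *Let $k\ge1$ and let $\mathrm L$ be $\mathrm{DL}$ or $\mathrm{AEL}$. Over ordered finite databases, with extensional predicates of any arity,*
$$\mathrm{DLP}_k\subsetneq\mathrm L_k\subsetneq\mathrm{GK}_k\subseteq\mathrm{DLP}_{2k},$$
$$\mathrm L_k\not\subseteq\mathrm{DLP}_{2k-1},\qquad \mathrm{GK}_k\not\subseteq\mathrm L_{2k-1}.$$
*Moreover, some property in $\mathrm{GK}_k$ is not defined by any second-order sentence with prefix $\forall\exists\forall\exists$ over relation variables of arity below $2k$, whatever its first-order part and built-in relations. The same holds for $\mathrm L_k$ and the prefix $\forall\exists\forall$.*

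The separating queries use extensional predicates of arity $O(k^2)$. The only non-definite clauses of $T_{gk}$ are the disjunctions $\mathbf Kp^+\lor\mathbf Kp^-$. So the extra power already comes from the kind of disjunction introduced by Gelfond et al. [1991].

**Related work.** The $\Sigma^P_2$-completeness results are due to Gottlob [1992], Eiter and Gottlob [1995] and Ji and Strass [2014]. Egly et al. [2000] encode default and autoepistemic reasoning into QBFs. Our upper bounds adapt such constructions, and the contribution lies in the lower bounds. Gottlob [1995] and Janhunen [1999] separate nonmonotonic logics under modular translations, a restriction that we do not impose.

Ajtai [1983] proved arity lower bounds for existential second-order logic, also with input relations of larger arity. Zhang and Zhang [2014] separate disjunctive from normal programs at bounded arity. There the two languages are believed to differ in complexity, whereas ours do not. First-order quantifiers placed between monadic second-order ones were studied by Ajtai, Fagin, and Stockmeyer [2000], Janin and Marcinkowski [2001], and Keisler and Lotfallah [2004]. Theorem 3 measures the cost of such a quantifier at every arity and with built-in relations.

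Among circuit lower bounds, the closest are those for skewed Sipser functions [Chen et al. 2016] and the top-down bounds for depth four [Göös et al. 2023]. In our setting the problem collapses to two blocks at $n^2$ variables, and the lower bound has to reach that threshold.

We borrow several ideas. The function $\mathrm{Hit}$ resembles that of Andreev [1985], with overlapping views of a word as in Nisan and Wigderson [1994]. Protecting variables by parities goes back to Andreev [1987]. Step 1 in the proof of Proposition 5 follows Rossman's [2008] use of sensitivity against planted structures. Step 2 adapts the limit argument of Håstad, Jukna, and Pudlák [1995].

## 5 Discussion

Default logic, autoepistemic logic and GK hide quantifiers over their modal atoms. Polynomial-time reductions do not see these quantifiers, because copying witnesses removes them. We have shown that a local translation must either keep all the resulting blocks or pay nearly the full price of the copies. For function-free queries on ordered databases, that price is exactly a doubling of the arity.

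We do not know whether the polylogarithmic loss in Theorem 1 is necessary, or whether Theorem 3 holds when the database is a graph. Our proofs do not cover targets with aggregates or function symbols. It would also be interesting to know whether further compositions of $\mathrm{Hit}$ give corresponding thresholds for longer prefixes.

## Appendix

### Proof of Proposition 1

The *record* of a deductively closed set containing $W$ is the set of all $i$ such that it contains $\phi_i$. Every record is closed, and a closed $G$ is the record of $\mathit{Th}(W_G)$.

$\Rightarrow$: Let $E$ be a consistent GK model with record $G$, and let $H=\{j\mid\psi_j\in E\}$. The set $\mathit{Th}(W_G)\subseteq E$ has the same record, so it equals $E$ by minimality. Conditions 1 and 2 follow. A set $G'$ violating condition 3 would give $\mathit{Th}(W_{G'})\subsetneq E$ with $(\mathit{Th}(W_{G'}),E)\models T$, which is impossible.

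$\Leftarrow$: Put $E=\mathit{Th}(W_G)$. By conditions 1 and 2, $E$ is consistent and $(E,E)\models T$. If $(E',E)\models T$ with $E'\subseteq E$, then the record of $E'$ equals $G$ by condition 3. Hence $E'=E$. ∎

### Proof of Proposition 2

Suppose that the ordering exists. By induction along it, every closed $G'$ with $(G',H)\models T_0$ contains $G$.

Conversely, list indices one at a time for as long as one of the two cases applies. All listed indices are in $G$, because $G$ is closed and $(G,H)\models T_0$. The final set $G'$ is closed and $(G',H)\models T_0$. So $G'=G$ by condition 3. ∎

### Proof of Proposition 3

By minimality, a consistent GK model of $T_{dl}$ or $T_{ae}$ has the form $\mathit{Th}(W\cup I_2)$. Each such set is consistent, since all $q_i$ may be false. It is a GK model iff it contains no $\neg q_i$. This means that every $\Phi_i$ is satisfiable under $I_2$.

A consistent GK model of $T_{gk}$ contains $W'$, $g$ and some $I_1$. By minimality it equals $E=\mathit{Th}(W'\cup I_1\cup\{g\})$. Each such $E$ is consistent, and $(E,E)\models T_{gk}$. We show that $E$ fails to be minimal iff some $I_2$ makes every $\Phi_i$ satisfiable under $I_1\cup I_2$.

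Let $(E',E)\models T_{gk}$ with $E'\subsetneq E$. Then $E'$ contains $W'$ and $I_1$ but not $g$, so it contains no $\neg q_i$. Let $I_2$ make $p$ true iff $p^+\in E'$. If $I_2$ makes $p$ false, then $p^-\in E'$.

Take a model of $E'\cup\{q_i\}$. If it satisfies $\neg p^-$, then $p\in I_2$. If it satisfies $\neg p^+$, then $\neg p\in I_2$. So its $P_3$-part satisfies $\Phi_i$ under $I_1\cup I_2$.

Conversely, given a suitable $I_2$, put
$$E'=\mathit{Th}\big(W'\cup I_1\cup\{p^+\mid p\in I_2\}\cup\{p^-\mid\neg p\in I_2\}\big).$$
For each $i$, this set has a model in which $q_i$ is true, while $g$, the other $q_{i'}$ and the unlisted atoms $p^\pm$ are false. So $E'\subsetneq E$ and $(E',E)\models T_{gk}$. ∎

### Proof of Proposition 4

Choose all positions independently and uniformly. Fix $J$ with $1\le|J|=j\le r$. If its tuples cover fewer than $Dj/2$ positions, then at least $Dj/2$ of the $Dj$ choices repeat an earlier one. Since $4Dj\le s$ and $D\ge4$, this has probability at most
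$$2^{Dj}(Dj/s)^{Dj/2}=(4Dj/s)^{Dj/2}\le(4Dj/s)^{2j}.$$
There are at most $(\mathrm em/j)^j$ such sets $J$. The total failure probability is at most
$$\sum_{j=1}^r\big(16\,\mathrm e\,D^2mj/s^2\big)^j\le\sum_{j\ge1}4^{-j}<1.$$
So for some choice every such $J$ covers at least $D|J|/2$ positions. Prescribed digits at these positions have probability at most $B^{-D|J|/2}=\kappa^{-|J|}$. ∎

### Two consequences of the switching lemma

A *$p$-random restriction* $\rho$ leaves each variable free with probability $p$ and otherwise fixes it to a uniform bit, independently. We write $\mathrm{DT}$ for decision tree depth. We use the following result [Harsha, Molli, and Shankar 2023, Theorem 1.1], which builds on work of Håstad and Rossman.

> For each $\delta\ge1$ there is a constant $c_\delta\ge1$ with this property. Let $f$ have an AND/OR formula of depth at most $\delta+1$ and size at most $S$, where $S\ge2$, and put $\lambda=c_\delta(\log S)^\delta$. Then $\Pr[\mathrm{DT}(f|_\rho)\ge h]\le(p\lambda)^h$ for all $p\in[0,1]$ and all integers $h\ge1$.

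A variable is *sensitive* at a point if flipping it changes $f$. Let $\mathrm{sens}(\omega)$ count the sensitive variables at $\omega$. Bounds of the next kind appear in Gopalan et al. [2016].

**Lemma 1.** *For $f$ and $\lambda$ as above, uniform $\omega$ and $j\ge1$, we have $\mathbb E\binom{\mathrm{sens}(\omega)}{j}\le2(2\lambda)^j$.*

*Proof.* Put $p=1/(2\lambda)$. Form $\rho$ by freeing each variable of $\omega$ with probability $p$. At most $\mathrm{DT}(f|_\rho)$ free variables are sensitive at $\omega$. Hence
$$p^j\,\mathbb E\binom{\mathrm{sens}(\omega)}j\le\mathbb E\binom{\mathrm{DT}(f|_\rho)}j\le\sum_{h\ge j}\binom hj2^{-h}=2.\qquad∎$$

**Lemma 2.** *Let $f$ have $\ell$ variables, and obtain $f^\oplus$ by replacing each with the parity of $u$ new ones. Suppose that $f^\oplus$ has a representation with at most $4t$ quantified bits, whose formulas satisfy the quoted bound with the same $\lambda$. If $u\ge2\lambda\ln(4\ell)$, then $f$ has a representation with the same blocks in which each $M$ is a decision tree of depth at most $4t+1$.*

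*Proof.* Take $p=1/(2\lambda)$. Some restricted formula has decision tree depth at least $4t+2$ with probability at most $2^{4t}2^{-4t-2}=1/4$. Some parity has no free variable with probability at most $\ell\,\mathrm e^{-pu}\le1/4$.

Choose a restriction that avoids both events, and fix all but one free variable in each parity. What remains of $f^\oplus$ is $f$, up to negating variables. ∎

### Proof of Proposition 5

The word $a$ shows that $\mathrm{Hit}_2(x^+)=1$. The tables of $x$ are independent, and each satisfies $\mathrm{Hit}$ with probability at most $1/2+B^s2^{-m}\le3/4$. Therefore
$$\Pr[\mathrm{Hit}_2(x)=1]\le B^s(3/4)^m=(27/32)^{s\log B}=o(1).$$

Put $R_y=\bigwedge_zC_{y,z}$. Let $Y(x)$ be the least $y$ with $R_y(x)=1$, or a special symbol if there is none. Write it with $t+1$ bits, using all zeros for the special symbol. Let $\omega$ collect the activation and noise bits.

Each bit of $Y$ is a disjunction of formulas $R_y\land\bigwedge_{y'<y}\neg R_{y'}$. For fixed words $b_\tau$, each cell of $x$ is a disjunction of at most two bits of $\omega$. So each bit of $Y$, as a function of $\omega$, has a formula of depth at most 6 and size $2^{O(t)}$. For large $t$, Lemma 1 applies to it with $2\lambda\le t^6$.

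**Step 1: partial plantings do not change $Y$.** Call a set $X$ of coordinates of $\omega$ *admissible* if it consists of

- the activation bits of at most $r$ selected tables, and
- for each other selected table $\tau$ that is inactive, at most $r$ noise bits of cells on $b_\tau$.

Subsets of admissible sets are admissible. Write $\omega\oplus X$ for $\omega$ with the bits in $X$ flipped. Call the outcome of the experiment *stable* if no admissible flip changes $Y$.

Fix one bit $f$ of $Y$. If an admissible flip changes $f$, take a minimal one, $X$. Every member of $X$ is then sensitive at $\omega\oplus X$.

We bound the probability of this for a fixed set $X$ of size $j\ge1$. Let $\mathcal T$ be the set of tables with a noise bit in $X$. We may assume that $X$ has at most $r$ activation bits, none belonging to a table in $\mathcal T$, and at most $r$ noise bits per table. Otherwise it is never admissible. Three events must occur.

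1. Every table whose activation bit is in $X$ is selected.
2. For each $\tau\in\mathcal T$, the cells of $X$ in $\tau$ lie on $b_\tau$.
3. All tables in $\mathcal T$ are inactive, and every member of $X$ is sensitive at $\omega\oplus X$.

Event 1 depends only on $a$. Event 2 depends only on the words $b_\tau$ with $\tau\in\mathcal T$. Event 3 depends on neither. Indeed, it evaluates $f$ only at points where all tables in $\mathcal T$ are inactive, and there their words have no effect on the input.

So the three events are independent. By Proposition 4, events 1 and 2 together have probability at most $\kappa^{-j}$. The point $\omega\oplus X$ is uniform. Summing over all $X$ of size $j$ and applying Lemma 1 for each choice of the words gives at most
$$\kappa^{-j}\,\mathbb E\binom{\mathrm{sens}(\omega)}j\le2(t^6/\kappa)^j\le2t^{-2j}.$$
We sum over $j\ge1$ and over the $t+1$ bits of $Y$. The outcome is unstable with probability at most $4(t+1)/t^2=o(1)$.

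**Step 2: rejecting $x^+$ means predicting $r^2$ cells.** Condition on $\omega$ and on the words of the active tables. This fixes $x$, while the words of the inactive tables remain independent and uniform. Suppose that $C(x)=1$. Put $y=Y(x)$ and fix $z$.

A *state* gives each inactive table either a set of fewer than $r$ *marked* cells, or a word. We call the table *light* in the first case and *heavy* in the second. The *input* of the state arises from $x$ by setting to 1 all marked cells and, in each heavy table, all cells on its given word.

A state is *correct* if each marked cell of each table $\tau$ lies on $b_\tau$, and each heavy table $\tau$ has been given $b_\tau$. By Proposition 4, a state with $\mu$ marked cells and $\eta$ heavy tables is correct with probability at most $\kappa^{-\mu}B^{-s\eta}$. We call this number its *weight*.

We define a tree of states that depends only on the conditioning and on $z$. At the root, all inactive tables are light and nothing is marked. A state whose input falsifies $C_{y,z}$ has no children. Otherwise take the first term of $C_{y,z}$ that its input satisfies. For each cell that occurs negated in this term and belongs to a light table, form children as follows.

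- If the table has fewer than $r-1$ marks, mark the cell. This gives one child.
- If it has $r-1$ marks, remove them and make the table heavy. This gives one child for each word on which the old marks and the new cell all lie.

The new cell is 0 in the state's input, so it was not marked before. In the first case the weight is multiplied by $1/\kappa$. In the second case it is multiplied by $\kappa^{r-1}B^{-s}$, and by Proposition 4 there are at most $B^s\kappa^{-r}$ children.

Thus the children of a state have total weight at most $(4t+1)/\kappa$ times its own. A correct state at depth $r^2$ exists, for some $z$, with probability at most
$$2^{r^2}\big((4t+1)/\kappa\big)^{r^2}=o(1).$$

Now suppose that the outcome is stable, $C(x)=1$ and $C(x^+)=0$. Choose $z$ with $C_{y,z}(x^+)=0$. We claim that at each depth up to $r^2$ there is a correct state whose marks and words concern only selected tables.

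The root is such a state. Take one at a depth below $r^2$. It has fewer than $r$ heavy tables, since each takes $r$ steps to create. Its input therefore results from an admissible flip, namely of the activation bits of the heavy tables and the noise bits of the marked cells.

By stability, this input satisfies $R_y$, and hence a first term of $C_{y,z}$. The input is coordinatewise at most $x^+$, and $x^+$ falsifies the term. So some negated cell of the term is 0 in the state's input and 1 in $x^+$. That cell lies on $b_\tau$ in a selected table $\tau$, which must be inactive and light. One of the corresponding children is correct, which proves the claim.

Hence $C(x)=1$ and $C(x^+)=0$ imply one of two events, each of probability $o(1)$. ∎

### Proof of Proposition 6

**Parameters.** Put $t=n^\gamma$.

- For (a), take $B=2$ and $D=2\lceil8\log t\rceil$.
- For (b), take the power of two $B$ with $n^\varepsilon\le B<2n^\varepsilon$, and $D=2\lceil8\gamma/\varepsilon\rceil$.

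In both cases $\kappa\ge t^8$, and $|Q|=\kappa^2$ is polynomial in $n$. For a number $u=(\log n)^{O(1)}$ to be fixed below, put
$$s=\big\lfloor n/(2B+3(u+1)\log B)\big\rfloor .$$
For large $n$ we have $D\le s$, $m\le n$ and $r^2\le t$. Also $r^2\ge n^2/(\log n)^{O(1)}$ in case (a), and $r^2\ge n^{2-3\varepsilon}$ in case (b). It suffices to refute a representation whose critical block has at most $r^2$ bits.

**Instances.** For separate inputs $x_e$, $e\in Q$, define
$$F\big((x_e)_{e\in Q}\big)=\bigvee_{e\in Q}\neg\mathrm{Hit}_2(x_e).$$
We express $F^\oplus$ by an instance of NSIM.

A digit is represented by atoms $\theta_2,\dots,\theta_B$, with constants $\theta_1=\top$ and $\theta_{B+1}=\bot$. It *shows* the value $v$ if $\theta_v\land\neg\theta_{v+1}$ holds. Under every interpretation it shows at least one value. For each value there is an *exact* interpretation, under which it shows only that value.

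The three sets of atoms are used as follows.

- $P_1$ holds $D$ digits, the *index*.
- $P_2$ holds $D$ digits, the *copy*, and $s$ digits for a word $a$.
- $P_3$ holds $s$ digits for a word $b$, and atoms $o_{j,h}$ for $j\in[m]$ and $0\le h\le u$.

Each set needs at most $n$ atoms. For $i>m$, the CNF $\Phi_i$ is empty. For $i\le m$, it has three groups of clauses.

1. Clauses saying that each value shown by a digit of the copy is shown by the corresponding digit of the index.
2. The unit clauses $\neg o_{j,0}$ and $o_{j,u}$ for $j\in[m]$.
3. For all $e,c,d\in Q$, $j\in[m]$ and $h\in[u]$, two clauses saying: if the copy shows $e$, $a$ shows $c$ at $N(i)$, and $b$ shows $d$ at $N(j)$, then
$$o_{j,h}\equiv o_{j,h-1}\oplus x_{e,(i,c),(j,d),h}.$$

The last symbol is an input bit of $F^\oplus$, and it only determines signs in the two clauses. All clauses have at most $6D+2$ literals. Below, $x_e$ denotes the tables of parities.

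Suppose that $\mathrm{Hit}_2(x_e)=1$ for all $e$. Given $I_1$, pick an $e$ shown by the index. Let $I_2$ encode exactly this $e$ and a word $a$ that witnesses $\mathrm{Hit}_2(x_e)=1$. To satisfy $\Phi_i$, encode exactly a word $b$ that witnesses $\mathrm{Hit}$ for table $(i,a[i])$, and let the $o_{j,h}$ be the partial parities. So NSIM fails.

Suppose instead that $\mathrm{Hit}_2(x_e)=0$, and let $I_1$ encode $e$ exactly. Assume that some $I_2$ makes every $\Phi_i$ satisfiable. Its copy shows $e$. Pick a word $a$ that it shows, and for each $i\le m$ pick a word $b$ shown by a satisfying $I_3$. Groups 2 and 3 force all cells on $b$ in table $(i,a[i])$ of $x_e$ to be 1. This is a contradiction, so NSIM holds.

Dropping the index and the copy gives, in the same way, an instance of SIM that expresses $\mathrm{Hit}_2^\oplus$.

**Removing the parities.** Each bit of an instance is a constant or a disjunction of input literals. This is so for incidence tables and, at bounded clause length, also when there is one bit per possible clause of each $\Phi_i$.

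For any $u\le n$, the instance size is bounded by a polynomial in $n$ that does not depend on $u$. The assumed representation therefore gives one of $\mathrm{Hit}_2^\oplus$ or of $F^\oplus$ with $\lambda=(\log n)^{O(1)}$, and this bound does not depend on $u$ either. We now fix a polylogarithmic $u$ large enough for Lemma 2. This yields a representation of $\mathrm{Hit}_2$ or of $F$ with decision trees of depth at most $4t+1$.

**The case of SIM.** Negate the representation, and write each disjunction of decision trees as a DNF. Then $\neg\mathrm{Hit}_2$ has the form of $C$ in Proposition 5. But $\neg\mathrm{Hit}_2$ accepts $x$ and rejects $x^+$ with probability $1-o(1)$, a contradiction.

**The case of NSIM.** We have $F=\bigwedge_vC_v$, with at most $2^t$ values of $v$ and each $C_v$ of the form in Proposition 5. Draw all components $x_e$ independently from the distribution of $x^+$. Then $F=0$, so there is a least $v$ with $C_v=0$. Call it $V$.

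Draw two independent such inputs, and use uniform bits $\sigma_e$ to choose between their $e$-th components. As a function of $\sigma$, each bit of $V$ has a formula of depth at most 6 and size $2^{O(t)}$. By Lemma 1 with $j=1$, flipping a random $\sigma_e$ changes $V$ with probability at most $t\cdot2t^6/|Q|=o(1)$.

Flipping $\sigma_e$ amounts to redrawing component $e$. So we can fix $e$ and an input, with $V=v$ say, such that redrawing component $e$ preserves $V$ with probability at least $1/2$. Let $C$ be $C_v$ with all other components fixed. Then $\Pr[C(x^+)=0]\ge1/2$.

Whenever $\mathrm{Hit}_2$ is 0 on component $e$, we have $F=1$ and hence $C=1$. Thus $\Pr[C(x)=1]=1-o(1)$. It follows that $C(x)=1$ and $C(x^+)=0$ with probability at least $1/2-o(1)$, contrary to Proposition 5. ∎

### Proof of the upper bounds in Theorems 1–3

**Long prefixes.** Proposition 1 gives an $\exists\forall\exists\forall$ formula with $O(n)$ variables. After $\exists G,H$, condition 1 has the form "for each index there is an interpretation". Condition 2 is universal. Condition 3 has the form "for each $G'$ there is an index such that for all interpretations". We use separate variables for the three conditions and merge their blocks.

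For definite theories, Proposition 2 replaces condition 3. The first block also guesses a binary rank for each $i\in G$, and which of the two cases applies. All entailments are then checked on one universally quantified interpretation. This gives an $\exists\forall\exists$ formula with $O(n\log n)$ variables.

In both constructions the matrix has constant depth and polynomial size, and its table is obtained locally from the input.

**Guess and check.** A *pair* consists of CNFs $\Psi(R)$ and $\Theta(R,S)$. It is coherent if $\exists R\,\forall S\,(\Psi\land\neg\Theta)$ is true. A long disjunction $\chi_1\lor\dots\lor\chi_l$ inside $\Theta$ is expressed by a *chain*: new atoms $c_0,\dots,c_l$, with $\neg c_0$, $c_l$ and $c_i\supset c_{i-1}\lor\chi_i$.

*From theories to pairs.* This is the construction of Ji and Strass, with $W$ treated as a fact. The formula $\Psi$ has atoms for $G$ and $H$, the clauses of $T_0$ over them, and one copy of the vocabulary for each potential satisfiability claim in condition 1. Each copy must satisfy $W$ and every $\phi_i$ with $i\in G$. The copy for $\phi_i$ must falsify it unless $i\in G$, and likewise for $\psi_j$ and $H$.

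The formula $\Theta$ has a switch atom that chooses between two kinds of counterexample. One is a model of $W_G$ that falsifies some $\psi_j$ with $j\in H$. The other is a set $G'\subsetneq G$ with $(G',H)\models T_0$, together with copies of the vocabulary witnessing that $G'$ is closed. Chains express "some $j$" and the strictness of the inclusion. The pair has $O(n^2)$ atoms and is correct by Proposition 1.

*From programs to pairs.* Here $\Psi$ says that $R$ satisfies the program. The formula $\Theta$ says, using a chain, that $S\subsetneq R$ satisfies the reduct.

*From pairs to programs.* We use saturation [Eiter and Gottlob 1995]. For each atom $p$ take $p;\bar p\leftarrow$, where $\bar p$ stands for $\neg p$. Each clause of $\Psi$ gives a constraint whose body lists the complements of its literals. Each clause of $\Theta$ gives a rule with such a body and a new atom $g$ as head. Add $p\leftarrow g$ and $\bar p\leftarrow g$ for $p\in S$, and $\leftarrow\mathit{not}\,g$.

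An answer set must choose a model of $\Psi$ and contain $g$ and all $p,\bar p$ with $p\in S$. Such a set is minimal iff $\Theta$ is unsatisfiable under that choice.

*From pairs to default and autoepistemic theories.* Take the facts $\Psi\land(g\supset\Theta)$, together with $\mathit{Choice}(R)$ and $\neg\mathbf A\neg g\supset\mathbf K\bot$. This theory belongs to both logics. Its consistent GK models correspond to the models of $\Psi$ under which $\Theta$ is unsatisfiable.

All four constructions are local, and the last three multiply the number of atoms by a constant. This completes the upper bounds of Theorems 1 and 2.

**Queries.** For a query, each construction instantiates finitely many clause patterns. Chains follow the lexicographic successor on tuples, which is quantifier-free definable from the built-in relations. A copied atom is indexed by a modal atom and an original atom, so the first construction takes arity $k$ to arity $2k$. The other three preserve arity. Hence $\mathrm{DLP}_k\subseteq\mathrm L_k\subseteq\mathrm{GK}_k\subseteq\mathrm{DLP}_{2k}$. ∎

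### Proof of the lower bounds in Theorems 1–3

**Theorem 1.** A prefix without $\exists\forall\exists\forall$ is a subword of $\forall\exists\forall\exists$. A prefix without $\exists\forall\exists$ is a subword of $\forall\exists\forall$.

Compose the translation with the map of Proposition 3, on the instances of Proposition 6(a) for $\gamma=3$. Suppose that each output has at most $\ell$ variables. We may assume $\ell\le n^2$. Describe an assignment to a block by listing the column numbers of its true variables, which takes $O(\ell\log n)$ bits.

For fixed lists, the value of the matrix is computed from the instance in constant depth and polynomial size. Such circuits unfold into formulas of constant depth and polynomial size. Proposition 6(a) now gives $\ell\ge n^2/(\log n)^{O(1)}$. Passing from $10n$ to $n$ changes only constants.

**Theorem 2.** A program with $\ell$ atoms has an $\exists\forall$-representation with blocks of $O(\ell\log n)$ bits, one for the answer set and one for a subset. Regard this as $\forall\exists\forall$ with an empty first block. Part 2 follows from Proposition 6(a) for SIM.

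For part 1, suppose that the output is a definite theory with $\ell$ atoms. Use Propositions 1 and 2, and put $G$, $H$, the ordering, the choice of cases and *all* witnesses into one existential block. Its length is bounded by a polynomial in $n$ whose degree depends only on $\gamma$.

What remains is one universally quantified interpretation, with $O(\ell\log n)$ bits, and a check of constant depth and polynomial size. Regard this as $\forall\exists\forall\exists$ with empty first and last blocks. The interpretation is then the critical block, and Proposition 6(a) for NSIM applies.

**Theorem 3.** Apply Proposition 6(b) with $\gamma=4$ and $\varepsilon=1/(4k)$, and let $w$ be its bound on clause length. On a domain of size $\nu$, put $n=\nu^k$. Represent each of the families $P_1,P_2,P_3,q_i,p^+,p^-$ by a $k$-ary predicate.

Pad all clauses to length $w$ by repeating literals. For each pattern of predicates and signs, an extensional relation of arity $k(w+1)$ lists the clauses of that pattern, together with the index $i$ of their CNF. Then $T_{dl}$, $T_{ae}$ and $T_{gk}$ are the groundings of three fixed queries of arity $k$. By Proposition 3, they express SIM, SIM and NSIM.

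A second-order sentence with relation variables of arity below $2k$ gives a representation whose blocks have $O(\nu^{2k-1})=O(n^{2-1/k})$ bits. For fixed values of these variables and of the built-in relations, its first-order part is a formula of constant depth and polynomial size in the database bits. Since $2-1/k<2-3\varepsilon$, Proposition 6(b) excludes the stated prefixes. A program of arity below $2k$ gives such a sentence with prefix $\exists\forall$. Hence $\mathrm L_k\not\subseteq\mathrm{DLP}_{2k-1}$.

A definite query of arity below $2k$ has $O(n^{2-1/k})$ ground atoms and modal atoms. As in the proof of Theorem 2, it has an $\exists\forall$-representation with at most $n^4$ existential bits, for large $n$, and $O(n^{2-1/k})$ universal bits. By Proposition 6(b) it does not express NSIM. Hence $\mathrm{GK}_k\not\subseteq\mathrm L_{2k-1}$.

Both strict inclusions follow because $2k-1\ge k$. ∎
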